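# Convergence Analysis of Canonical Genetic Algorithms by Uniform Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Rudolph's theorem on the canonical genetic algorithm (CGA). For a nonconstant objective function on bit strings and a fixed mutation probability in $(0,1)$, the CGA does not converge to the global optimum, whereas the best solution recorded before or after selection does. Initialization and crossover are arbitrary. All three assertions are read off from one inequality: mutation can always fill the population with copies of a prescribed string, and selection cannot change such a population. The proof uses no Markov chain theory and estimates no selection probability. It is compared with the earlier elementary arguments.

**Keywords:** canonical genetic algorithm, global convergence, uniform populations, elementary proof

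## 1 Introduction

The canonical genetic algorithm (CGA) of [1] is considered here as a method for the problem

$$f^* = \max\{f(b) \mid b \in \mathbb{B}^l\}, \qquad \mathbb{B} = \{0,1\},$$

where $f$ is real-valued, positive and not constant. Rudolph [2, Theorems 4, 6 and 7] showed that, for a fixed mutation probability in $(0,1)$, the best fitness in the current population does not converge to $f^*$. The best fitness recorded over time does converge, whether the record is updated after or before selection. His proof applies limit theorems for primitive and reducible stochastic matrices.

Related conditions for convergence were given in [3], and arguments that avoid those limit theorems have long been available [4, 5]. The usual one, repeated in the recent review [6], bounds from below the probability of obtaining an optimum in one generation and then iterates the bound. To reach all three assertions in this way, one follows an optimal individual and makes three estimates: that it is generated, that it survives selection, and that it is lost again.

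This paper replaces these estimates by a single one, by following a population in which all individuals are equal. Survival is then automatic, and finding the optimum and losing it become the same event for two different strings. Section 2 describes the algorithm, section 3 proves the estimate, and section 4 deduces the theorem. These sections rely on no cited result. Section 5 compares the proof with earlier ones and credits its ingredients.

## 2 Canonical Genetic Algorithms

A *population* is an $n$-tuple of strings from $\mathbb{B}^l$, called *individuals*, and $f(b)$ is the *fitness* of $b$. Let $X_0$ be the population with which the main loop is entered. Its distribution is arbitrary. Generation $t \ge 1$ consists of the steps

$$X_{t-1} \;\xrightarrow{\text{crossover}}\; W_t \;\xrightarrow{\text{mutation}}\; Y_t \;\xrightarrow{\text{selection}}\; X_t .$$

Crossover may be any random rule that returns a population. Mutation and selection have the following properties.

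**(M)** Each of the $nl$ bits of $W_t$ is flipped with a fixed probability $p_m \in (0,1)$. The flips are independent of each other and of the preceding part of the run.

**(S)** Each individual of $X_t$ is a copy of some individual of $Y_t$.

The CGA uses *proportional selection*, which draws $n$ times independently from $Y_t$ with probabilities proportional to fitness. This rule satisfies (S), and nothing else about it will be needed.

## 3 Uniform Populations

A population of the form $(b,\ldots,b)$ is called *uniform*. Put

$$\varepsilon = \min\{p_m,\, 1-p_m\}^{nl} > 0 .$$

**Lemma 1**

Assume (M) and (S). For every $b \in \mathbb{B}^l$ and every finite set $T$ of positive integers,

$$P\{X_t \ne (b,\ldots,b) \text{ for all } t \in T\} \;\le\; (1-\varepsilon)^{|T|} . \tag{1}$$

**Proof:**

Let $u = (b,\ldots,b)$ and condition on $X_0,\ldots,X_{t-1}$ and $W_t$. By (M), each bit independently takes the value it has in $u$ with probability $p_m$ or $1-p_m$. Thus $Y_t = u$ with conditional probability at least $\varepsilon$, and in that case $X_t = u$ by (S). Hence

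$$P(E \cap \{X_t \ne u\}) \le (1-\varepsilon)\,P(E)$$

for every event $E$ determined by $X_0,\ldots,X_{t-1}$. Applying this to the elements of $T$ in increasing order gives (1). $\square$

## 4 Convergence Analysis of Genetic Algorithms

Let $F(X)$ be the largest fitness in a population $X$. For $t \ge 1$ put

$$Z_t = F(X_t), \qquad A_t = \max_{1 \le s \le t} F(X_s), \qquad B_t = \max_{1 \le s \le t} F(Y_s).$$

The plain CGA reports $Z_t$. The two variants of [2] store the best solution seen so far as an extra individual, which has no influence on the others. They report $A_t$ if the record is updated *after* selection and $B_t$ if it is updated *before* selection. A solution stored at initialization can only bring the record closer to $f^*$, so it may be ignored.

**Definition 1** ([2, Definition 2])

An algorithm that reports the value $V_t$ in generation $t$ *converges to the global optimum* if $P\{V_t = f^*\} \to 1$ as $t \to \infty$. $\square$

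A nonoptimal string in Lemma 1 yields the negative result.

**Theorem 1**

Assume (M) and (S), and let $f$ be nonconstant. Then $P\{Z_t = f^*\} \le 1-\varepsilon$ for all $t \ge 1$. In particular, the CGA does not converge to the global optimum.

**Proof:**

Choose $b$ with $f(b) < f^*$. If $Z_t = f^*$, then $X_t \ne (b,\ldots,b)$. Apply (1) with $T = \{t\}$. $\square$

An optimal string yields both positive results.

**Theorem 2**

Assume (M) and (S). Then for all $t \ge 1$,

$$P\{B_t < f^*\} \;\le\; P\{A_t < f^*\} \;\le\; (1-\varepsilon)^t .$$

In particular, the CGA that records its best solution, after or before selection, converges to the global optimum.

**Proof:**

By (S), $B_t \ge A_t$, which gives the first inequality. Choose $b$ with $f(b) = f^*$. If $A_t < f^*$, then none of $X_1,\ldots,X_t$ equals $(b,\ldots,b)$. Apply (1) with $T = \{1,\ldots,t\}$. $\square$

This completes the proof of Theorems 4, 6 and 7 of [2], for every initialization, every crossover operator, every $p_m \in (0,1)$ and any number of optimal strings.

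## 5 Discussion of results with respect to earlier proofs

Compared with [2, section 4], the proof dispenses with the factorization of the transition matrix, both matrix limit theorems, the enlarged state space and the upgrade matrix. The more demanding comparison is with the elementary route, which needs lower bounds for the probabilities that

1. mutation generates an optimal individual,
2. this individual survives selection,
3. a generation ends without any optimal individual.

All three are already estimated in [2, section 5], the second through fitness ratios and the third through a case distinction on the outcome of crossover. The short argument in [6] uses only the first, because it assumes that an optimum is kept once it is generated. It thereby settles the record taken before selection. It does not address nonconvergence, nor the possibility that selection discards the optimum before it is recorded.

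In the present proof, estimates 1 and 3 are the same statement and estimate 2 is absent. To see that the latter is not used implicitly, let $n \ge 2$ and let selection return $n$ copies of a *worst* individual of $Y_t$. A lone optimal individual then survives with probability zero, so estimate 2 is false. Yet (S) holds, and sections 3 and 4 apply unchanged.

The ingredients themselves are known. The probability of mutating one whole population into another appears in the proof of [2, Theorem 3]. Iterating a one-step bound is standard [4, 5, 6]. The closest precursor of Lemma 1 is due to Aytug and Koehler [7], who bound the time needed to see all populations, as far as the author recalls with the same constant $\varepsilon$. Also by recollection, [5] treats nonconvergence for general selection among offspring, so no novelty is claimed for the generality of Theorem 1. That selection fixes uniform populations is familiar from the study of small mutation rates, see e.g. [8]. What is offered here is the use of this fact to obtain all three assertions from one inequality. The author knows of no earlier proof arranged in this way, although so short an argument may have been noticed before.

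The simplification has a price in the rate. For $B_t$, much better bounds result from following single individuals [9]. The three theorems of [2] assert no rate, so nothing in them is lost. The accompanying statements of [2] on visits to the optimum also follow from (1).

**Corollary 1**

Assume (M) and (S), and let $f$ be nonconstant. The first time $\tau \ge 1$ with $Z_\tau = f^*$ satisfies $\mathrm{E}[\tau] \le 1/\varepsilon$. With probability one, each of $Z_t = f^*$ and $Z_t < f^*$ holds for infinitely many $t$.

**Proof:**

By Theorem 2, $\mathrm{E}[\tau] = \sum_{t \ge 0} P\{\tau > t\} \le \sum_{t \ge 0} (1-\varepsilon)^t = 1/\varepsilon$. Next, take $T = \{s,\ldots,s+k\}$ in (1) and let $k \to \infty$. The event that $(b,\ldots,b)$ never occurs from generation $s$ on has probability zero. A union over $s$ shows that $(b,\ldots,b)$ almost surely occurs infinitely often. Apply this to an optimal and to a nonoptimal $b$. $\square$

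Finally, the method of [2] shows in passing that $P\{Z_t = f^*\}$ has a limit. This is not needed above, but it can be recovered by Doeblin's classical splitting (see [10] for such minorization arguments applied to genetic algorithms). Suppose, as in [2], that $(X_t)$ is a homogeneous Markov chain with transition matrix $\mathbf{P}$. Let $\mathbf{e}$ be the unit row vector of a uniform population $u$, and let $\mathbf{1}'$ be the column of ones. By Lemma 1 with $T = \{1\}$, every entry in column $u$ of $\mathbf{P}$ is at least $\varepsilon$. Therefore $\mathbf{P} = \varepsilon\,\mathbf{1}'\mathbf{e} + (1-\varepsilon)\mathbf{Q}$ with $\mathbf{Q}$ stochastic, and the distribution of $X_t$ is

$$\mathbf{p}^t = \varepsilon\,\mathbf{e} + (1-\varepsilon)\,\mathbf{p}^{t-1}\mathbf{Q} = \varepsilon \sum_{k=0}^{t-1} (1-\varepsilon)^k\,\mathbf{e}\,\mathbf{Q}^k + (1-\varepsilon)^t\,\mathbf{p}^0\mathbf{Q}^t .$$

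The sum converges and the last term tends to zero, so the limit exists and does not depend on $\mathbf{p}^0$.

## 6 Conclusions

The failure of the CGA to converge and the convergence of its recording variants have a common cause. With a fixed mutation probability in $(0,1)$, each generation ends in any prescribed uniform population with probability at least $\varepsilon$, whatever happened before. A nonoptimal string gives the first conclusion and an optimal string gives the second. Selection enters only through the fact that it copies individuals from the mutated population. Since the same proof covers a rule that always prefers the worst individual, these convergence properties say nothing about the quality of a selection operator. That is a question for running time analysis.
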